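# On the role of the boundary in Mercer's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $2m$ times differentiable Mercer kernel on a Lipschitz domain in $\mathbb R^n$, Takhanov bounded the uniform remainder of the Mercer series by a power of the eigenvalue tail, with exponent $1-O(1/m)$. We study how far the Lipschitz assumption can be relaxed. For $\sigma$-John domains we obtain an exponent given by a product formula, and an example shows that it is best possible when $m\le n$. For every $\kappa\in(0,1)$ we construct a bi-Lipschitz image of a power cusp on which the best exponent is $1-\Theta(m^{-\kappa})$. On an arbitrary compact set the best exponent either tends to $1$ or equals $0$ for all $m$, and a volume condition decides which. As an application, we characterize the compact sets on which smooth kernels have smooth roots.

## 1 Introduction

Truncated Mercer series are standard finite-rank approximations of kernels in machine learning and of covariances of random fields. Their $L_2$ error is determined by the eigenvalues. Bounds on their uniform error also involve the shape of the domain, and this note measures that dependence.

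Let $\Omega\subset\mathbb R^n$ be compact. We write $B(x,r)$ for closed balls and $|\cdot|$ for Lebesgue measure. As Mercer's theorem requires, we always assume that $|\Omega\cap B(x,r)|>0$ for $x\in\Omega$ and $r>0$. A Mercer kernel is a continuous, symmetric, positive semidefinite function $K:\Omega\times\Omega\to\mathbb R$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its integral operator ${\rm O}_K$ on $L_2(\Omega)$, and let $\phi_i$ be corresponding orthonormal eigenfunctions. Put
$$
C_K^N=\sup_{x,y\in\Omega}\Big|K(x,y)-\sum_{i\le N}\lambda_i\phi_i(x)\phi_i(y)\Big|,\qquad S_K^N=\sum_{i>N}\lambda_i,\qquad L_K^N=\sum_{i>N}\lambda_i^2 .
$$
Then $\lambda_{N+1}\le (L^N_K)^{1/2}\le S^N_K$. The class $C^k(\Omega\times\Omega)$ consists of restrictions of functions in $C^k(\mathbb R^{2n})$. For an integer $m\ge1$ define
$$
\theta_m(\Omega)=\sup\big\{\theta\in[0,1]:\ C_K^N=O\big((S_K^N)^\theta\big)\text{ for every Mercer kernel }K\in C^{2m}(\Omega\times\Omega)\big\}.
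$$

For $\Omega$ with a Lipschitz boundary and $K\in C^{2m}$, Takhanov [8] obtained
$$
C_K^N=O\big((S_K^N)^{\frac m{m+n}}\big),\qquad C_K^N=O\big((L_K^N)^{\frac m{2m+n}}\big).\tag{1}
$$
Thus $1-\theta_m(\Omega)\le n/(2m+n)$. Rademacher [5] gave rates for related expansions in Sobolev spaces, under a cone condition. One might expect that a rougher boundary merely replaces $n$ in (1) by a larger number. We show that this is false, already for simple cusps.

Let $\sigma\ge1$ and $d\ge n$. We call $\Omega$ **$(\sigma,d)$-thick** if there is $c>0$ such that, for all $x\in\Omega$ and $0<r\le1$, some compact set $F\subseteq\Omega\cap B(x,r)$ satisfies
$$
|F|\ge cr^d,\qquad |F|\ge c\,r^\sigma\,|{\rm pr}\,F|_{n-1}\tag{2}
$$
for every orthogonal projection ${\rm pr}$ onto a hyperplane.

A bounded domain $U$ is **$\sigma$-John** if each of its points can be joined in $U$ to a fixed centre by a curve whose point at arc length $s$ has distance at least $cs^\sigma$ from $\partial U$. Its closure is $(\sigma,1+\sigma(n-1))$-thick (Lemma 3).

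Our examples are the **bent cusps** of order $\sigma$,
$$
\Omega_g=\{(t,y)\in[0,1]\times\mathbb R^{n-1}:\ |y-g(t)|_\infty\le t^\sigma\},\qquad n\ge2,
$$
where $g$ is Lipschitz and $g(0)=0$. The interior of the straight cusp $\Omega_0$ is the standard $\sigma$-John domain. The shear $(t,y)\mapsto(t,y+g(t))$ is bi-Lipschitz and preserves volume, so the interior of every $\Omega_g$ is $\sigma$-John too.

**Theorem 1.** *If $\Omega$ is $(\sigma,d)$-thick and $K\in C^{2m}(\Omega\times\Omega)$ is a Mercer kernel, then*
$$
C_K^N=O\big(\lambda_{N+1}^{\,1-\tau_m}\big),\qquad \tau_m=\prod_{j=0}^{m-1}\frac{2\sigma j+d}{2\sigma j+d+2}.
$$

For $\sigma=1$ and $d=n$ the product equals $n/(2m+n)$, and we recover (1). (The proof of the second bound in [8] uses the Gagliardo–Nirenberg exponents of dimension $n$ on the $2n$-dimensional set $\Omega\times\Omega$. We do not rely on it.) In general, taking logarithms gives $\tau_m\asymp m^{-1/\sigma}$. The next two theorems are our main results.

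**Theorem 2.** *Let $n\ge2$, $\sigma\ge1$ and $d=1+\sigma(n-1)$.*

*(a) The straight cusp has $\theta_m(\Omega_0)=2m/(2m+d)$ for all $m$.*

*(b) For each $m\le n$ there is a bent cusp of order $\sigma$ with $\theta_m(\Omega_g)=1-\tau_m$.*

So for $m\le n$ the product gives the exact worst case over $\sigma$-John domains. It exceeds $d/(2m+d)$ whenever $\sigma>1$ and $m\ge2$. For $n=m=\sigma=2$, a shear lowers the best exponent from $4/7$ to $8/15$.

**Theorem 3.** *Let $n\ge2$, $1<M<\rho$, and*
$$
\sigma=\frac{M\rho}{\rho-M}-\frac{\rho+M}{\rho^2-1},\qquad \kappa=1-\frac{\log M}{\log\rho}.
$$
*There are a bent cusp $\Omega_g\subset\mathbb R^n$ of order $\sigma$ and constants $c,C>0$ such that*
$$
c\,m^{-\kappa}\le1-\theta_m(\Omega_g)\le C\,m^{-\kappa}\qquad\text{for all }m\ge1 .
$$
*Every $\kappa\in(0,1)$ occurs, and every $\sigma>1$ occurs with some $\kappa<\min(1,e/\sigma)$.*

On these cusps both bounds in (1) fail for large $m$, whatever constant is substituted for $n$. We do not determine the exact worst case over $\sigma$-John domains when $m>n$. Theorems 1 and 3 determine the power of $m$ within a factor of $e$.

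**Theorem 4.** *Consider the condition*
$$
\exists\,c,D>0:\qquad|\Omega\cap B(x,r)|\ge cr^D\quad\text{for all }x\in\Omega,\ 0<r\le1.\tag{V}
$$
*If (V) holds, then $1-\theta_m(\Omega)=O(m^{-1/(D-n+1)})$, and every $C^\infty$ Mercer kernel satisfies $C_K^N=O(\lambda_{N+1}^{1-\varepsilon})$ for all $\varepsilon>0$. If (V) fails, then some $C^\infty$ Mercer kernel of infinite rank satisfies $C_K^N\ge(S_K^N/2)^{2/(N+1)}$ for all $N$, and hence $\theta_m(\Omega)=0$ for all $m$.*

All our upper bounds on $C_K^N$ are proved in terms of $\lambda_{N+1}$, and all our lower bounds in terms of $S_K^N$. The theorems are therefore unchanged if $\theta_m$ is defined with $\lambda_{N+1}$ or $(L_K^N)^{1/2}$.

The closest earlier work concerns function spaces. Frerick [3, Theorem 3.16] showed that Whitney jets on $\Omega$ have a continuous linear extension operator if each $\Omega\cap B(x,r)$ contains a ball of radius $cr^\sigma$. By Tidten's criterion [9], this amounts to qualitative interpolation inequalities, and Lemma 4 is a quantitative $L_2$ counterpart. Gagliardo–Nirenberg inequalities on subanalytic cusps are due to Bos and Milman [2]. The number $1+\sigma(n-1)$ is familiar from Sobolev embeddings on irregular domains [1]. Rapidly decreasing scales, as in Theorem 3, were used by Goncharov [4] to separate the extension property from Markov's inequality. Interpolation inequalities were linked to Mercer series in [7, 8].

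## 2 Proofs of the main theorems

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\Omega$. In the proofs, the constants $c,C$ may depend on $\Omega$, $m$ and $K$.

Let $W^m$ be the set of $f\in C^{m-1}(\mathbb R^n)$ whose derivatives of order less than $m$ are bounded by $1$ and whose derivatives of order $m-1$ are $1$-Lipschitz. For $|\alpha|<m$ write
$$
R^\alpha_{x,y}f=\partial^\alpha f(y)-\sum_{|\beta|<m-|\alpha|}\partial^{\alpha+\beta}f(x)\frac{(y-x)^\beta}{\beta!}.
$$
We need Whitney's extension theorem in the following form.

**Proposition 1** ([6, Chapter VI, Theorem 4]). *Let $f\in C^{m-1}(\mathbb R^n)$ satisfy $|\partial^\alpha f(x)|\le1$ and $|R^\alpha_{x,y}f|\le|x-y|^{m-|\alpha|}$ for all $x,y\in\Omega$ and $|\alpha|<m$. Then $f$ agrees on $\Omega$ with $C\tilde f$, where $\tilde f\in W^m$ and $C$ is independent of $f$.*

The first two lemmas reduce the problem to inequalities for single functions.

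**Lemma 1.** *Let $0\le\theta\le1$ and suppose that*
$$
\|f\|_\infty\le C\|f\|_2^\theta\qquad\text{for all }f\in W^m.\tag{3}
$$
*Then $C_K^N=O(\lambda_{N+1}^\theta)$ for every Mercer kernel $K\in C^{2m}(\Omega\times\Omega)$.*

*Proof.* Regard $K$ as a compactly supported function in $C^{2m}(\mathbb R^{2n})$. Extend the eigenfunctions to $\mathbb R^n$ by $\phi_i=\lambda_i^{-1}\int_\Omega K(\cdot,y)\phi_i(y)\,dy$. Let $f=\sum_{i>N}a_i\sqrt{\lambda_i}\phi_i$ be a finite sum with $\sum a_i^2\le1$. If $\Lambda$ is a finite linear combination of evaluations at points of $\Omega$, Mercer's theorem gives
$$
(\Lambda f)^2\le\sum_i\lambda_i(\Lambda\phi_i)^2=(\Lambda\otimes\Lambda)K.
$$

We extend the inequality $(\Lambda f)^2\le(\Lambda\otimes\Lambda)K$ to derivatives. Let $x^*$ be a Lebesgue density point of $\Omega$. The points $v\in B(x^*,\eta)$ for which the grid $v+\eta\{0,\dots,m\}^n$ is not contained in $\Omega$ form a set of measure $o(\eta^n)$. Density points are dense in $\Omega$, so every $x\in\Omega$ is a limit of shrinking grids contained in $\Omega$. A difference quotient of order $\alpha$ on such a grid is an average of $\partial^\alpha$ over points of its convex hull. Passing to the limit, we may include in $\Lambda$ derivatives of order at most $m$ at points of $\Omega$.

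In particular, $|\partial^\alpha f|\le C$ on $\Omega$. By Taylor's formula, $R^\alpha_{x,y}$ integrates derivatives of order $m$ against measures of total variation at most $C|x-y|^{m-|\alpha|}$. Taking $\Lambda=R^\alpha_{x,y}$ therefore gives $|R^\alpha_{x,y}f|\le C|x-y|^{m-|\alpha|}$.

Proposition 1 and (3) now yield $f(x)^2\le C\|f\|_2^{2\theta}\le C\lambda_{N+1}^\theta$ on $\Omega$. Maximizing over $(a_i)$, we obtain $\sum_{i>N}\lambda_i\phi_i(x)^2\le C\lambda_{N+1}^\theta$. The Cauchy–Schwarz inequality gives the same bound off the diagonal. ∎

Since $\|f\|_\infty\le1$ on $W^m$, it suffices to check (3) when $\|f\|_2$ is small and positive.

For $0<\vartheta<1$, we say that $(m,\vartheta)$ is *attained* if there is $c>0$ such that, for arbitrarily small $h>0$, some $f\in C_c^\infty(\mathbb R^n)$ satisfies
$$
\sup_{\mathbb R^n}|\partial^\alpha f|\le h^{m-|\alpha|}\quad(|\alpha|\le2m),\qquad\|f\|_\infty\ge c\|f\|_2^\vartheta>0.\tag{4}
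$$

**Lemma 2.** *Let the pairs $(m_k,\vartheta_k)$, $k\ge1$, be attained, where $m_k$ is nondecreasing with limit $m\le\infty$. Then there is $K\in C^{2m}(\mathbb R^{2n})$, positive semidefinite on all of $\mathbb R^n$, with $\lambda_1\le1$, $0<\lambda_{k+1}\le\lambda_k/2$ and*
$$
C_K^{k-1}\ge\lambda_k\|\phi_k\|_\infty^2\ge\lambda_k^{\vartheta_k+1/k}\ge\big(S_K^{k-1}/2\big)^{\vartheta_k+1/k}.\tag{5}
$$
*In particular, $\theta_m(\Omega)\le\vartheta$ whenever $(m,\vartheta)$ is attained.*

*Proof.* Suppose that $\psi_1,\dots,\psi_{k-1}\in C_c^\infty(\mathbb R^n)$ are nonzero and orthogonal in $L_2(\Omega)$. Take $f$ satisfying (4) for $(m_k,\vartheta_k)$, with constant $c_k$, and put
$$
\psi_k=f-\sum_{i<k}\frac{\langle f,\psi_i\rangle}{\|\psi_i\|_2^2}\psi_i,\qquad\lambda_k=2^{-k}\|\psi_k\|_2^2 .
$$
The subtracted sum and its derivatives up to order $2m_k$ are bounded by $C_k\|f\|_2$. By (4), we have $\|f\|_\infty\le h^{m_k}$ and $\|f\|_2=o(\|f\|_\infty)$ as $h\to0$. Hence, for small $h$,
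$$
|\partial^\alpha\psi_k|\le2h^{m_k-|\alpha|}\quad(|\alpha|\le2m_k),\qquad\|\psi_k\|_\infty\ge\tfrac12\|f\|_\infty\ge\tfrac12c_k\|\psi_k\|_2^{\vartheta_k}.
$$
In particular $\lambda_k>0$. Choose $h\le1$ so small that also $\lambda_k\le\lambda_{k-1}/2$ (with $\lambda_0=1$) and $\lambda_k^{1/k}\le2^{-k-2}c_k^2$.

Set $K(x,y)=\sum_k2^{-k}\psi_k(x)\psi_k(y)$. Each derivative of the $k$th term of total order at most $2m_k$ is bounded by $2^{2-k}$, so $K\in C^{2m}$. Its eigenpairs are $(\lambda_k,\psi_k/\|\psi_k\|_2)$, and (5) follows. ∎

Fix a smooth function $\chi$ supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. The functions $f=ch^m\chi((\cdot-x)/h)$ give the following fact.

> **(B)** If $|\Omega\cap B(x_h,h)|\le Ch^D$ for arbitrarily small $h$ and some points $x_h\in\Omega$, then $(m,\frac{2m}{2m+D})$ is attained.

**Lemma 3.** *A set satisfying (V) is $(D-n+1,D)$-thick. The closure of a $\sigma$-John domain $U$ is $(\sigma,1+\sigma(n-1))$-thick.*

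*Proof.* In the first case $D\ge n$, and we take $F=\Omega\cap B(x,r)$.

In the second case it suffices to find, for small $r$, at least $cr^{1-\sigma}$ disjoint balls of radius $cr^\sigma$ in $U\cap B(x,r)$, since their union satisfies (2). If the centre of $U$ lies in $B(x,r/2)$, then $B(x,r)\subset U$ and this is clear. Otherwise, take the John curve from a point of $U\cap B(x,r/8)$. It crosses every sphere about $x$ with radius in $[r/4,r/2]$, at arc length at least $r/8$. Centre the balls at crossing points whose distances from $x$ are $3cr^\sigma$-separated. ∎

For $0<\delta\le1$ define
$$
w_j=\sigma j+\frac d2,\qquad\tau_{j,m}=\prod_{i=j}^{m-1}\frac{w_i}{w_i+1},\qquad b_j=\delta^{1-\tau_{j,m}},\qquad r_j=\delta^{\tau_{j,m}/w_j}.
$$
Here $\tau_{0,m}=\tau_m$ and $b_m=1$. Since
$$
\tau_{j+1,m}-\tau_{j,m}=\frac{\tau_{j,m}}{w_j}=\frac{\tau_{j+1,m}}{w_j+1}\ge\frac{\tau_{j+1,m}}{w_{j+1}},
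$$
we have, for $0\le j<m$,
$$
b_j=r_jr_{j+1}\cdots r_{m-1},\qquad b_jr_j^{w_j}=\delta,\qquad r_0\le r_1\le\dots\le r_{m-1}\le1.\tag{6}
$$

**Lemma 4.** *Let $\Omega$ be $(\sigma,d)$-thick, $f\in W^m$ and $\|f\|_2\le\delta\le1$. If $x\in\Omega$ and $|\alpha|=j<m$, then $|\partial^\alpha f|\le Cb_j$ on $B(x,r_j)$.*

*Proof.* We use downward induction on $j$. Fix a unit vector $v$. Taylor's formula at $x$, the bounds for higher orders and (6) give
$$
|\partial_v^jf(y)-\partial_v^jf(x)|\le C\sum_{l=j+1}^mb_lr_j^{l-j}\le C_1b_j,\qquad y\in B(x,r_j).
$$
For $j=m-1$ this uses only $f\in W^m$. By polarization, it remains to show that $A=|\partial_v^jf(x)|$ is at most $Cb_j$. We may assume $A\ge2C_1b_j$, so that $|\partial_v^jf|\ge A/2$ on the ball.

Take $F$ from (2) with $r=r_j$. We claim that $|f|\ge cAr_j^{\sigma j}$ on at least half of $F$. This is immediate if $j=0$.

Let $j\ge1$, and suppose that the set $\{|f|\le\varepsilon\}$ has length $a>0$ on a chord of the ball parallel to $v$. It then contains $j+1$ points of the chord at mutual distances at least $a/j$. Their divided difference gives $A/(2\,j!)\le(j+1)\varepsilon(j/a)^j$, so $a\le C(\varepsilon/A)^{1/j}$. By Fubini's theorem and (2),
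$$
|F\cap\{|f|\le\varepsilon\}|\le C(\varepsilon/A)^{1/j}r_j^{-\sigma}|F|,
$$
which proves the claim.

It follows that $\delta\ge cAr_j^{\sigma j}|F|^{1/2}\ge cAr_j^{w_j}=cA\delta/b_j$. ∎

**Lemma 5.** *Let $f\in W^m$, and let $P$ be its Taylor polynomial of degree $m-1$ at $x$. Let $R=T([-1,1]^n)\subseteq\Omega\cap B(x,r)$, where $T$ is invertible and affine. Then*
$$
|P(T\zeta)|\le C_A\big(|R|^{-1/2}\|f\|_2+r^m\big)\qquad\text{for }\zeta\in\mathbb C^n,\ |\zeta|\le A.
$$

*Proof.* Equivalence of norms on polynomials of degree less than $m$ gives $|P(T\zeta)|\le C_A|R|^{-1/2}\|P\|_{L_2(R)}$. Also $|f-P|\le Cr^m$ on $R$. ∎

We will also use the following property of bent cusps. To see it, move $y$ towards $g(t)$ and recall that $g$ and $t^\sigma$ are Lipschitz.

> **(C)** If $x=(t,y)\in\Omega_g$ and $0<r\le t^\sigma$, then $\Omega_g\cap B(x,r)$ contains a cube of side $cr$.

**Proof of Theorem 1.** Lemma 4 with $j=0$ gives (3) with $\theta=1-\tau_m$. Apply Lemma 1. ∎

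**Proof of Theorem 2.** (a) Fact (B) at the tip and Lemma 2 give $\theta_m\le2m/(2m+d)$.

Conversely, let $x=(t,y)\in\Omega_0$ and $0<r\le2^{-\sigma}$. If $t>1/2$, let $R$ be the cube from (C). If $t\le1/2$, let
$$
R=[t+r/2,t+r]\times\{y':|y'-y|_\infty\le(r/2)^\sigma\}.
$$
This box lies in $\Omega_0$ because $(t+r/2)^\sigma\ge t^\sigma+(r/2)^\sigma$. In both cases $|R|\ge cr^d$, and $x$ lies in a fixed dilate of $R$. Lemma 5 gives $|f(x)|\le C(r^{-d/2}\|f\|_2+r^m)$. Choose $r^{m+d/2}=\|f\|_2$ and apply Lemma 1.

(b) By Theorem 1 and Lemmas 2 and 3, it suffices to find $g$ for which $(m,1-\tau_m)$ is attained. The axis of the cusp will enter one more hyperplane at each of the scales $r_0,\dots,r_{m-2}$.

Let $r_j^{(k)}$ be the radii in (6) for $\delta=\delta_k$, and put $h_k=r_{m-1}^{(k)}$. Choose $\delta_k\downarrow0$ so fast that $h_{k+1}\le r_0^{(k)}/2$. For $1\le i\le m-1$, let $g_i'$ be the indicator function of $\bigcup_k(h_{k+1},r_{i-1}^{(k)})$. This uses $m-1\le n-1$ components of $g$, and we set the others equal to zero.

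Fix $k$ and drop it from the notation. On $[r_{i-1},h]$ the function $g_i$ equals a constant $\xi_i\in[r_{i-1}/2,r_{i-1}]$. Define
$$
f(x)=c\,h\,\chi(x/h)\prod_{i=1}^{m-1}(y_i-\xi_i),\qquad x=(t,y).
$$
Since $\xi_i\le h$, the derivative bounds in (4) hold when $c$ is small. Moreover,
$$
|f(0)|\ge c\,r_0\cdots r_{m-1}=c\,\delta^{1-\tau_m}.
$$

Put $r_{-1}=0$, and consider the part of $\Omega_g$ where $r_{j-1}\le t\le r_j$, with $0\le j<m$. There we have $|y_i-\xi_i|\le r_j^\sigma$ for $i\le j$, and $|y_i-\xi_i|\le2r_{i-1}$ for $i>j$. Hence $|f|\le Cr_j^{\sigma j}b_j$. This part has volume at most $Cr_j^d$, so the $L_2$ norm of $f$ on it is at most $Cb_jr_j^{w_j}=C\delta$.

As $f=0$ for $t\ge h$, we conclude that $\|f\|_2\le C\delta$. Thus (4) holds with $\vartheta=1-\tau_m$. ∎

**Proof of Theorem 3.** We construct a polynomial $Q$ with $Q(0)=1$ that is very small along a zigzag cusp. A residue computation then shows that no polynomial of lower degree does substantially better.

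*Step 1: the parameters.* For $s\ge1$ put $u_s=M^{s+1}-1$ if $s$ is odd, and $u_s=M^{s+1}-M$ if $s$ is even. Then
$$
\sigma-M=\sum_{s\ge1}u_s\rho^{-s},\qquad(M-1)M^s\le u_s\le M^{s+1}.\tag{7}
$$
For fixed $M$, as $\rho$ runs over $(M,\infty)$, the number $\kappa$ runs over $(0,1)$ and $\sigma$ runs over $(M,\infty)$. Given $\sigma\in(1,e]$, take any $M\in(1,\sigma)$. Given $\sigma>e$, take $M=e$ and write $\rho=e^{1+b}$. Then $\kappa=b/(1+b)\le1-e^{-b}<e/\sigma$. This proves the last sentence of the theorem.

Fix $m$, and let $p\ge1$ satisfy $\rho^{p-1}\le m<\rho^p$. For $0\le i<p$ define
$$
\mu_i=\lceil A\rho^{p-i}\rceil,\qquad E_i=M^i\Big((\sigma-M)\mu_i-\sum_{s=1}^{p-1-i}u_s\mu_{i+s}\Big).
$$
Without the rounding, (7) would give $E_i=AM^i\rho^{p-i}\sum_{s\ge p-i}u_s\rho^{-s}$. This number lies between $M-1$ and $M$ times $AM^p\rho/(\rho-M)$. Rounding changes it by at most $(\sigma+\frac M{M-1})M^p$. We can therefore fix $A\ge1$ and $A_1$, depending only on $M$ and $\rho$, such that
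$$
M^p\le E_i\le A_1M^p,\qquad m<\sum_i\mu_i\le\sum_i\mu_iM^{i+1}\le A_1\rho^p.\tag{8}
$$

*Step 2: the cusp and the polynomial.* Let $a_k=2^{-M^k}$ for $k\ge0$. Take $g=(g_1,0,\dots,0)$, where $g_1'=(-1)^k$ on $(a_{k+1},a_k)$ and $g_1'=0$ on $(1/2,1)$. The set $\Omega=\Omega_g$ does not depend on $m$.

Let $h=a_k$ with $k$ even and large, and put $h_i=a_{k+i}=h^{M^i}$. As $h\to0$ we have $h_{i+1}=o(h_i)$. Since $\sigma>M$, we also have $h_i^\sigma=o(h_{i+1})$.

Define $z_i=t-(-1)^iy_1$. There are only two such coordinates, because $z_{i+2}=z_i$. Both satisfy $|z_i|\le3t$ on $\Omega$. On the part of the axis $y=g(t)$ with $h_{i+1}\le t\le h_i$, the coordinate $z_i$ has the constant value
$$
\xi_i=\int_0^{h_{i+1}}\big(1-(-1)^ig_1'(t)\big)\,dt\in[h_{i+1},2h_{i+1}].
$$
Put
$$
Q=\prod_{l=0}^{p-1}\Big(1-\frac{z_l}{\xi_l}\Big)^{\mu_l}.
$$
For $0\le i<p$ consider the following subsets of $\mathbb C^2$:
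$$
U_i=\{|z_i-\xi_i|\le h_i^\sigma,\ |z_{i+1}|\le3h_i\},\qquad\Gamma_i=\{|z_i-\xi_i|=h_i^\sigma,\ |z_{i+1}|=h_i/2\}.
$$
Points of $\Omega$ with $h_{i+1}\le t\le h_i$ have their $z$-coordinates in $U_i$. Up to constant factors, $|1-z_l/\xi_l|$ is bounded above on $U_i$, and below on $\Gamma_i$, by
$$
\begin{cases}
1,&l<i,\\
h_i^\sigma/h_{i+1},&l=i,\\
h_i/h_{l+1},&l>i,\ l-i\text{ odd},\\
h_{i+1}/h_{l+1},&l>i,\ l-i\text{ even}.
\end{cases}
$$
In the last two cases the bound equals $h^{-M^iu_{l-i}}$. Multiplying the factors, we obtain
$$
|Q|\le Ch^{E_i}\ \text{ on }U_i,\qquad|Q|\ge ch^{E_i}\ \text{ on }\Gamma_i.\tag{9}
$$
Also $|Q|\le C$ on $\Omega\cap\{t\le h_p\}$, because $\xi_l\ge h_p$ for $l<p$.

*Step 3: the lower bound on $1-\theta_m$.* By (8), the coefficients of $Q$ are at most $Ch^{-A_1\rho^p}$ in modulus. So, with $q=m+A_1\rho^p$, the function
$$
f(x)=c\,h^q\chi(x/h)Q(x)
$$
satisfies the derivative bounds in (4), and $f(0)=ch^q$.

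By (8) and (9), $|Q|\le Ch^{M^p}$ on $\Omega\cap\{h_p\le t\le h\}$. The remaining tip has volume at most $Ch_p^2=Ch^{2M^p}$. Hence $\|f\|_2\le Ch^{q+M^p}$, and the pair $(m,q/(q+M^p))$ is attained. Lemma 2 gives
$$
1-\theta_m\ge\frac{M^p}{q+M^p}\ge\frac{(M/\rho)^p}{A_1+2}\ge\frac{(\rho m)^{-\kappa}}{A_1+2}.
$$

*Step 4: the upper bound on $1-\theta_m$.* Let $f\in W^m$, with $\delta=\|f\|_2$ small and positive. Choose $h=a_k$, with $k$ even, such that $\delta^{M^2/m}\le h\le\delta^{1/m}$. Put $A_2=A_1+n\sigma M$. We will show that
$$
|f(x)|\le Ch^{-A_2M^p}\delta\qquad\text{for }x=(t,y)\in\Omega.\tag{10}
$$
If $t\ge h_{p+1}$, this follows from Lemma 5 and (C) with $r=h_{p+1}^\sigma$.

Suppose that $t<h_{p+1}$. Let $P$ be the Taylor polynomial of $f$ of degree $m-1$ at the origin. Then $|f(x)-P(x)|\le Ch^m\le C\delta$. Freeze $y_2,\dots,y_{n-1}$ at their values at $x$, which are at most $h_{p+1}^\sigma$ in modulus, and regard $P$ as a polynomial in $(z_0,z_1)$.

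For $i<p$, the parallelepiped
$$
R_i=\{(t',y'):\ h_i/2\le t'\le h_i,\ |y'-g(t')|_\infty\le(h_i/2)^\sigma\}
$$
lies in $\Omega\cap B(0,Ch)$ and has volume at least $ch_i^{n\sigma}$. The set $U_i$, with the frozen coordinates appended, lies in a fixed complex dilate of $R_i$. Lemma 5 gives
$$
|P|\le Ch^{-n\sigma M^p}\delta\quad\text{on }U_i.\tag{11}
$$

Write $\zeta_i=z_i(x)$, so that $|\zeta_i|\le3h_{p+1}$, and define
$$
I(s)=\frac1{(2\pi\mathrm i)^2}\oint_{|z_1|=s}\oint_{|z_0|=s}\frac{P}{Q}\,\frac{dz_0\,dz_1}{(z_0-\zeta_0)(z_1-\zeta_1)}.
$$
The polynomial $Q$ has no zeros in the bidisc of radius $h_p/2$, so $I(h_p/2)=P(x)/Q(x)$. For $s\ge h_0/2$ the integral is independent of $s$. It tends to zero as $s\to\infty$, since $Q$ is a product of one-variable polynomials and $\deg P<\deg Q$ by (8). Thus $I(h_0/2)=0$.

The only number $\xi_l$ between $h_{i+1}/2$ and $h_i/2$ is $\xi_i$, and it gives a pole only in the variable $z_i$. Enlarge first the circle for $z_{i+1}$ and then the circle for $z_i$. This shows that $I(h_i/2)-I(h_{i+1}/2)$ is the same integral taken over $\Gamma_i$.

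On $\Gamma_i$ we have $|z_i-\zeta_i|\ge h_i^\sigma$ and $|z_{i+1}-\zeta_{i+1}|\ge h_i/4$. Summing over $i$ and using (8), (9) and (11), we get
$$
|P(x)|\le2|Q(x)|\sum_{i<p}\max_{\Gamma_i}\Big|\frac PQ\Big|\le Ch^{-(A_1+n\sigma)M^p}\delta .
$$
This proves (10).

Consequently $\|f\|_\infty\le C\delta^{1-A_2M^{p+2}/m}$. If this exponent is nonnegative we apply Lemma 1, and otherwise we use $\theta_m\ge0$. In either case
$$
1-\theta_m\le A_2M^{p+2}/m\le A_2M^2\rho\,m^{-\kappa}.\qquad∎
$$

**Proof of Theorem 4.** If (V) holds, apply Lemma 3 and Theorem 1, with $\tau_m\asymp m^{-1/(D-n+1)}$.

If (V) fails, then for every $D$ there are arbitrarily small $h$ and points $x_h\in\Omega$ with $|\Omega\cap B(x_h,h)|\le h^D$. By (B) with $D=2k^2$, each pair $(k,\frac1{k+1})$ is attained. Lemma 2 gives a $C^\infty$ kernel with
$$
C_K^{k-1}\ge\lambda_k\|\phi_k\|_\infty^2\ge\lambda_k^{2/k}\ge\big(S_K^{k-1}/2\big)^{2/k}.\tag{12}
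$$
This is the required bound. ∎

## 3 Applications

**Roots of ${\rm O}_K$.** For $\gamma>0$, the operator ${\rm O}_K^\gamma$ corresponds to the series $K^\gamma(x,y)=\sum_i\lambda_i^\gamma\phi_i(x)\phi_i(y)$. In [8], continuity of $K^\gamma$ for smooth $K$ is derived from a Lipschitz boundary and additional assumptions on the eigenvalues. The next theorem gives the exact condition on the domain and needs no spectral assumption.

**Theorem 5.** *(a) If $\Omega$ is $(\sigma,d)$-thick and $K\in C^{2m}$ is a Mercer kernel, then the series $K^\gamma$ converges uniformly for $\gamma>\tau_m$. On the cusp of Theorem 2(b), some Mercer kernel $K\in C^{2m}$ has $\sup_xK^\gamma(x,x)=\infty$ for every $\gamma<\tau_m$.*

*(b) If (V) holds, then $K^\gamma\in C^\infty(\Omega\times\Omega)$ for every $C^\infty$ Mercer kernel and every $\gamma>0$.*

*(c) If (V) fails, then some $C^\infty$ Mercer kernel has $\sup_xK^\gamma(x,x)=\infty$ for every $\gamma<1$.*

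*Proof.* (a) By Theorem 1, the indices with $2^{-l-1}<\lambda_i\le2^{-l}$ contribute at most $C2^{-l(\gamma-\tau_m)}$ to $K^\gamma(x,x)$. Sum over $l$ and use the Cauchy–Schwarz inequality.

On the cusp of Theorem 2(b), take the kernel of Lemma 2 with $m_k=m$ and $\vartheta_k=1-\tau_m$. For $\gamma<\tau_m$, (5) gives $\lambda_k^\gamma\|\phi_k\|_\infty^2\ge\lambda_k^{\gamma-\tau_m+1/k}\to\infty$.

(b) Since $\tau_m\to0$, part (a) applies to every positive power. Integration over the diagonal gives $\sum_i\lambda_i^{\gamma/2}<\infty$.

Normalize so that $\lambda_1\le1$, and extend the eigenfunctions as in Lemma 1. The function $\lambda_i\phi_i=\int_\Omega K(\cdot,y)\phi_i(y)\,dy$ has $L_2(\Omega)$ norm $\lambda_i$, and each of its derivatives is bounded uniformly in $i$.

Fix an integer $s$, and let $\varepsilon=\gamma/(4s+4)$. For fixed $j$ we have $\tau_{j,m}\to0$ as $m\to\infty$. Lemma 4, with large $m$ and $\delta=\lambda_i$, therefore gives $|\partial^\alpha\phi_i|\le C\lambda_i^{-\varepsilon}$ for $|\alpha|\le s$ on the $\lambda_i^\varepsilon$-neighbourhood of $\Omega$.

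Choose a smooth cutoff $\chi_i$ supported in that neighbourhood and equal to $1$ near $\Omega$, with $\|\chi_i\|_{C^s}\le C\lambda_i^{-s\varepsilon}$. Then $\|\chi_i\phi_i\|_{C^s}\le C\lambda_i^{-\gamma/4}$, so the series
$$
\sum_i\lambda_i^\gamma(\chi_i\phi_i)(x)(\chi_i\phi_i)(y)
$$
converges in $C^s(\mathbb R^{2n})$. Its derivatives on $\Omega\times\Omega$ do not depend on $s$, so they form a Whitney jet of infinite order. Every such jet extends to a $C^\infty$ function [10].

(c) By (12), $\lambda_k^\gamma\|\phi_k\|_\infty^2\ge\lambda_k^{\gamma-1+2/k}\to\infty$. ∎

**Growth of eigenfunctions.** Smooth kernels need not have uniformly bounded eigenfunctions [11]. The inequality $\lambda_N\|\phi_N\|_\infty^2\le C_K^{N-1}$, used in [8], turns Theorem 1 into
$$
\|\phi_N\|_\infty=O\big(\lambda_N^{-\tau_m/2}\big).
$$
By (5) and the proof of Theorem 2(b), this exponent is sharp for $\sigma$-John domains when $n\ge2$ and $m\le n$.

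For $C^\infty$ kernels the worst-case growth takes only two forms. Under (V), we have $\|\phi_N\|_\infty=O(\lambda_N^{-\varepsilon})$ for all $\varepsilon>0$. Without (V), the kernel in (12) has $\|\phi_N\|_\infty\ge\lambda_N^{-1/2+1/N}$. Smoothness then does not improve the exponent in the bound $O(\lambda_N^{-1/2})$, which holds for every continuous Mercer kernel.
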